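\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\St}{\mathsf{S}}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Tr}{\mathbb{T}}
\newcommand{\hTr}{\widehat{\mathbb{T}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\lb}{\mathsf{L}}
\newcommand{\ub}{\mathsf{U}}
\newcommand{\init}{s_{\mathsf{init}}}
\newcommand{\pmin}{p_{\mathsf{min}}}
\newcommand{\dtp}{\delta_{TP}}
\newcommand{\ov}{\overline{v}}
\newcommand{\UMV}{\mathsf{UPDATE\_MEC\_VALUE}}

\begin{document}

\title{A Short Proof of the PAC Guarantee for Statistical Model Checking of Mean Payoff in MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the PAC Guarantee for Mean Payoff}
\institute{}
\maketitle

\begin{abstract}
Markov decision processes (MDP) with unknown transition probabilities can be analysed by simulation. Agarwal, Guha, K\v{r}et\'insk\'y and Pazhamalai gave an algorithm that estimates the mean payoff in this way, without knowing the state space. Their main theorem states that its output is probably approximately correct (PAC). We give a short proof of this guarantee whose only external ingredient is Hoeffding's inequality. It needs neither end-component quotients nor a reduction to reachability. The error probability allotted to a single transition has to be corrected, since with the original formula the guarantee fails on an MDP with four states. After the correction, the bounds hold simultaneously at all times and under every sampling rule.
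\end{abstract}

\section{Introduction}

\emph{Markov decision processes} (MDP) describe systems in which choices alternate with random outcomes, and \emph{mean payoff} measures their reward per step in the long run~\cite{Put}. In the \emph{blackbox} setting, the MDP can only be simulated. \emph{Statistical model checking} then asks for a \emph{probably approximately correct} (PAC) answer: a short interval that misses the optimal value with probability at most $\delta$.

Agarwal, Guha, K\v{r}et\'insk\'y and Pazhamalai~\cite{AGKP} designed an algorithm for this task. Of the transition structure, it needs only a lower bound $\pmin$ on the positive probabilities. Their main theorem \cite[Theorem~1]{AGKP} says that the interval returned upon termination is PAC. Its proof translates mean payoff into reachability in an auxiliary MDP, and then combines results from \cite{ACDKM,AKW,Put}.

In this paper, we compare the numbers stored by the algorithm directly with the mean payoff of the input MDP. A single identity justifies all the Bellman updates, and a short induction on the time horizon handles end components.

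The theorem cannot be proved exactly as printed, because the algorithm reuses the same error probability at every sample size. We correct this formula, prove the full conclusion for the corrected algorithm, and show that a correction is necessary. Like the proof in~\cite{AGKP}, we scale rewards by a bound valid for the whole MDP. Remark~\ref{rem:scale} treats scaling by the largest reward observed so far.

\emph{Our contribution} is the following:
\begin{itemize}
\item We prove the PAC guarantee from the definition of mean payoff and Hoeffding's inequality (Theorem~\ref{thm:main}, Appendix~\ref{app:proof}).
\item We show that with the original error probabilities, the algorithm can return a wrong interval with probability $0.99$ when $\delta=0.1$ (Proposition~\ref{prop:false}, Appendix~\ref{app:false}). The proof of the theorem does not depend on this part.
\end{itemize}

\subsubsection*{Related work}
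The algorithm is that of~\cite{AGKP}. It builds on the test for unseen successors of~\cite{DHKP}, the value iteration for mean payoff of~\cite{ACDKM}, the deflating of~\cite{KKKW}, and the updates with lower probability estimates of~\cite{AKW}. From~\cite{AKW} we also take the plan of showing that each operation preserves correct bounds. Our Lemma~\ref{lem:exit} extends Odoni's classical bounds (\cite{Odo}, see also \cite[Section~8.5]{Put}) to sets with exits. The description of an end component by a staying value and an exiting value is developed in~\cite{KMW}.

Kueffner et al.~\cite{KMWW} point out that algorithms of this kind, including that of~\cite{AGKP}, use fixed-sample confidence intervals adaptively, which conflicts with the law of the iterated logarithm. Proposition~\ref{prop:false} works this objection out for the present algorithm. Their remedies include the standard one used here, spreading the error probability over sample sizes. They assume that the states and the supports of all transitions are known, and compute values with the robust value iteration of~\cite{MWW}, which rests on stochastic games. We need neither this assumption nor that theory.

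\section{Preliminaries}\label{sec:prelim}

\begin{definition}[MDP]
An MDP consists of a finite set $\St$ of states, an initial state $\init$, a finite non-empty set $\Av(s)$ of actions for each state $s$, a distribution $\Tr(q,\cdot)$ on $\St$ for each \emph{pair} $q=(s,a)$ with $a\in\Av(s)$, and a reward function $r\colon\St\to[0,1]$.
\end{definition}
Rewards in $[0,r_{\max}]$ are covered by dividing them, and the required precision, by $r_{\max}$. We write $\Post(q)=\{t\mid\Tr(q,t)>0\}$ and $\Tr_qf=\sum_{t\in\Post(q)}\Tr(q,t)f(t)$. A maximum over the empty set is $-\infty$.

\paragraph{Mean payoff}
A strategy $\pi$ chooses actions, possibly at random and depending on the history. Let $V^\pi_i(s)$ be its expected total reward in the first $i$ steps from $s$. By induction, $V_i^\pi\le V_i$, where
\[
V_0=0,\qquad V_{i+1}(s)=r(s)+\max_{a\in\Av(s)}\Tr_{s,a}V_i .
\]
The \emph{mean payoff} $v$ and an auxiliary function $\ov$ are defined by
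\[
v(s)=\sup_\pi\liminf_{i\to\infty}V_i^\pi(s)/i,\qquad
\ov(s)=\limsup_{i\to\infty}V_i(s)/i .
\]
Thus $0\le v\le\ov\le1$. (In fact $v=\ov$, but we do not need this.) Moreover,
\begin{equation}\label{eq:step}
v(s)\ge\max_{a\in\Av(s)}\Tr_{s,a}v,\qquad
\ov(s)\le\max_{a\in\Av(s)}\Tr_{s,a}\ov .
\end{equation}
For the first inequality, play $a$, continue from each successor with a strategy arbitrarily close to optimal, and use that $\liminf$ is superadditive. For the second, divide the recursion by $i+1$, and use that $\limsup$ is subadditive and commutes with finite maxima.

\begin{definition}[Blackbox and PAC]
A \emph{blackbox} algorithm is given $\init$ and a lower bound $\pmin>0$ on all positive transition probabilities. For each state it has seen, it can read the reward and the actions, and sample successors. It is \emph{$(\varepsilon,\delta)$-PAC} if it returns only intervals shorter than $2\varepsilon$, and the probability that it returns an interval not containing $v(\init)$ is at most $\delta$.
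\end{definition}
As in \cite[Theorem~1]{AGKP}, this is a guarantee on the result when the algorithm stops. It makes no claim about termination.

\paragraph{Hoeffding's inequality}
If $f$ is the frequency of success in $m$ independent trials with success probability $p$, and $0<\eta<1$, then~\cite{Hoe}
\[
\pr[f>p+w(m,\eta)]\le\eta,\qquad\text{where } w(m,\eta)=\sqrt{\ln(1/\eta)/(2m)} .
\]

\section{Overview of Our Approach}

\subsection{Proof by reduction}
The argument of~\cite{AGKP} decomposes the mean payoff over the maximal end components (MECs). It turns the problem into reachability by the quotient theorem \cite[Theorem~2]{ACDKM}, and passes from the quotient to an MDP with additional \textsf{stay} actions. It then applies \cite[Lemma~1]{AKW} outside MECs. Inside them it applies an analogue of that lemma, together with \cite[Theorem~8.5.5]{Put}.

This has three drawbacks. \emph{(D1: auxiliary models)} The value must be transported through several MDPs. \emph{(D2: partial components)} The reduction concerns the true MECs, whereas the algorithm evaluates and deflates the components it has found so far, which may be smaller. \emph{(D3: adaptivity)} Hoeffding's inequality concerns a fixed number of samples, whereas the algorithm chooses this number, and the set of sampled pairs, by looking at the data.

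\subsection{Direct proof}
We show that the stored bounds $\lb,\ub$ always satisfy $\lb\le v$ and $\ov\le\ub$ in the input MDP. By~\eqref{eq:step}, Bellman updates preserve these inequalities, which removes (D1). For (D2), the last step of value iteration in a component already bounds the reward of staying there, whether or not the component is maximal. For (D3), we charge the $j$-th sampled pair at sample size $m$ a fraction $\frac1{j(j+1)}\cdot\frac1{m(m+1)}$ of $\delta$. These fractions sum to one.

\section{Algorithm for Discrete-Time MDP}\label{sec:algo}

We recall the algorithm of~\cite{AGKP} as Algorithm~\ref{alg}, describe its components, and then state the guarantee.

\begin{algorithm}[t]
\caption{Mean-payoff learning of~\cite{AGKP}, with $\dtp$ given by~\eqref{eq:delta}}\label{alg}
\begin{algorithmic}[1]
\Require blackbox MDP, $\varepsilon>0$, $\delta\in(0,1)$, number $n\ge1$ of runs per round
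\Repeat \Comment{one round}
  \For{$n$ times}
    \State simulate a run, updating the counters and the set $\St'$ of seen states
    \If{the run ended in $s_+$ or $s_?$, coming from a sure MEC $M$}
      \State $\UMV(M)$
    \EndIf
  \EndFor
  \State find the sure MECs; set $\lb\gets0$ and $\ub\gets1$ on $\St'$
  \Repeat
    \State $\mathsf{UPDATE}$ all states of $\St'$; $\mathsf{DEFLATE}$ all sure MECs
  \Until{$\lb$ and $\ub$ have approximately stabilized}
\Until{$\ub(\init)-\lb(\init)<2\varepsilon$}
\State \Return $[\lb(\init),\ub(\init)]$
\end{algorithmic}
\end{algorithm}

\paragraph{Estimating transition probabilities}
Let $\#(q)$ count the samples of a pair $q$, and $\#(q,t)$ those with outcome $t$. Let $K$ be the current number of pairs in the explored model. It is at least the number of distinct pairs sampled so far. In~\cite{AKGP}, each transition receives the error probability $\dtp=\delta\pmin/K$. For a pair with $m=\#(q)\ge1$, we use instead
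\begin{equation}\label{eq:delta}
\dtp=\eta(K,m),\qquad\text{where }\ \eta(j,m)=\frac{\delta\,\pmin}{2\,j(j+1)\,m(m+1)} .
\end{equation}
This adds $\ln(2(K+1)m(m+1))$ to $\ln(1/\dtp)$. The lower estimates are
\[
\hTr(q,t)=\max\{0,\ \#(q,t)/m-w(m,\dtp)\},
\]
and $q$ is \emph{sure} if $(1-\pmin)^m\le\dtp$. An unsampled pair is not sure and has $\hTr(q,\cdot)=0$. All the updates below have the form
\[
E_q(f,c)=\sum_t\hTr(q,t)f(t)+\Big(1-\sum_t\hTr(q,t)\Big)c ,
\]
where $t$ ranges over the observed successors of $q$. Thus the unassigned probability is given the value $c$.

\paragraph{Estimating values of end components}
Consider a non-empty set $T\subseteq\St'$ with non-empty action sets $A(s)\subseteq\Av(s)$ for $s\in T$, such that
\begin{equation}\label{eq:closed}
\text{each $(s,a)$ with $a\in A(s)$ is sure, and its observed successors lie in $T$.}
\end{equation}
We call $M=(T,A)$ a \emph{sure MEC} if these observed transitions make $T$ strongly connected and $M$ is maximal with these properties. Its \emph{exits} are all pairs $(s,a)$ with $s\in T$ and $a\in\Av(s)\setminus A(s)$, including those that are not yet sure.

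A new or changed sure MEC starts with the bounds $l(M)=0$ and $u(M)=1$. The procedure $\UMV(M)$ draws at least $10^4$ further samples inside $M$. If~\eqref{eq:closed} still holds, it runs value iteration with each of the operators
\[
B^-h(s)=r(s)+\max_{a\in A(s)}E_{s,a}\big(h,\min_t h(t)\big),\quad
B^+h(s)=r(s)+\max_{a\in A(s)}E_{s,a}\big(h,\max_t h(t)\big),
\]
where $t$ ranges over the observed successors of $(s,a)$. With $h^-,h^+\colon T\to\mathbb R$ denoting the penultimate iterates, it sets\footnote{The pseudocode in the appendix of~\cite{AGKP} prints a maximum for both bounds. We follow the main text and the proof there, which ask for the lower estimate in $l(M)$. Our argument allows arbitrary $h^\pm$. It therefore also covers the usual aperiodicity transformation with parameter $\tau$, whose successive differences are $B^\pm(\tau h)-\tau h$.}
\begin{equation}\label{eq:lu}
l(M)=\min_T\,(B^-h^--h^-),\qquad u(M)=\max_T\,(B^+h^+-h^+).
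\end{equation}

\paragraph{Updating mean-payoff values}
Each state of $M$ receives an action \textsf{stay}. It leads to terminal states $s_+,s_?,s_-$ with probabilities $l(M)$, $u(M)-l(M)$, $1-u(M)$. The terminal states have the fixed bounds $[1,1]$, $[0,1]$, $[0,0]$, so \textsf{stay} has lower estimate $l(M)$ and upper estimate $u(M)$. We keep \textsf{stay} out of $\Av$ and the terminal states out of $\St'$. A newly seen state starts with $\lb=0$ and $\ub=1$. Using the previous values, $\mathsf{UPDATE}$ sets
\[
\lb(s)\gets\max\Big\{l(M),\max_{a\in\Av(s)}E_{s,a}(\lb,0)\Big\},\quad
\ub(s)\gets\max\Big\{u(M),\max_{a\in\Av(s)}E_{s,a}(\ub,1)\Big\}.
\]
The terms $l(M)$ and $u(M)$ are omitted if $s$ has no \textsf{stay} action.

\paragraph{Deflate operation}
For a sure MEC $M=(T,A)$ and each $s\in T$, $\mathsf{DEFLATE}$ sets
\[
\ub(s)\gets\min\Big\{\ub(s),\ \max\big\{u(M),\max_{q\text{ exit of }M}E_q(\ub,1)\big\}\Big\}.
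\]

\paragraph{Simulation}
A run starts in $\init$ and plays actions with the largest upper estimate until it reaches a terminal state. When it is found to be looping in a sure MEC, it continues with the best among the exits and \textsf{stay}. These rules matter only for Proposition~\ref{prop:false} and the example in Remark~\ref{rem:scale}.

\paragraph{Statistical guarantees}
We can now state the main result.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is $(\varepsilon,\delta)$-PAC. More strongly, whatever rule is used to choose the sampled pairs from past observations, with probability at least $1-\delta$ we have $\lb(s)\le v(s)\le\ub(s)$ for all $s\in\St'$ throughout the execution.
\end{theorem}
The proof is in Appendix~\ref{app:proof}. The next statement, proved in Appendix~\ref{app:false}, explains why we changed $\dtp$.

\begin{proposition}\label{prop:false}
Let $\delta=0.1$ and $n\ge1$, and replace~\eqref{eq:delta} by $\dtp=\delta\pmin/K$. There are $\varepsilon>0$ and an MDP with four states and $\pmin=1/2$ on which, with probability at least $0.99$, Algorithm~\ref{alg} stops with $\ub(\init)<v(\init)$.
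\end{proposition}
The $\varepsilon$ obtained is extremely small, and the proposition says nothing against the experimental results of~\cite{AGKP}.

\paragraph{Anytime algorithm}
In Theorem~\ref{thm:main}, one event covers all times. The user may therefore watch the bounds and interrupt the algorithm at any moment, and the current interval still has confidence $1-\delta$.

\section{Conclusion}
Once the error probability is spread over pairs and sample sizes, the PAC guarantee of~\cite{AGKP} follows from a union bound and an invariant. The argument never uses that components are strongly connected or maximal, or that value iteration has converged. The heuristics for these steps can thus be changed without a new correctness proof. We have not treated the continuous-time extension in~\cite{AGKP}, which also requires estimates of the rates.

\begin{thebibliography}{99}
\bibitem{AGKP} C.~Agarwal, S.~Guha, J.~K\v{r}et\'insk\'y, M.~Pazhamalai. PAC statistical model checking of mean payoff in discrete- and continuous-time MDP. CAV 2022. arXiv:2206.01465.
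\bibitem{ACDKM} P.~Ashok, K.~Chatterjee, P.~Daca, J.~K\v{r}et\'insk\'y, T.~Meggendorfer. Value iteration for long-run average reward in Markov decision processes. CAV 2017.
\bibitem{AKW} P.~Ashok, J.~K\v{r}et\'insk\'y, M.~Weininger. PAC statistical model checking for Markov decision processes and stochastic games. CAV 2019. arXiv:1905.04403.
\bibitem{DHKP} P.~Daca, T.\,A.~Henzinger, J.~K\v{r}et\'insk\'y, T.~Petrov. Faster statistical model checking for unbounded temporal properties. TACAS 2016.
\bibitem{HW} P.~Hartman, A.~Wintner. On the law of the iterated logarithm. Amer.\ J.\ Math.\ 63 (1941), 169--176.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. J.\ Amer.\ Statist.\ Assoc.\ 58 (1963), 13--30.
\bibitem{KKKW} E.~Kelmendi, J.~Kr\"amer, J.~K\v{r}et\'insk\'y, M.~Weininger. Value iteration for simple stochastic games: stopping criterion and learning algorithm. CAV 2018.
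\bibitem{KMW} J.~K\v{r}et\'insk\'y, T.~Meggendorfer, M.~Weininger. Stopping criteria for value iteration on stochastic games with quantitative objectives. LICS 2023. arXiv:2304.09930.
\bibitem{KMWW} K.~Kueffner, T.~Meggendorfer, M.~Weininger, P.~Wienh\"oft. Anytime-valid data-driven verification for MDPs. arXiv:2606.25797, 2026.
\bibitem{LS} T.~Lattimore, C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{MWW} T.~Meggendorfer, M.~Weininger, P.~Wienh\"oft. Solving robust Markov decision processes: generic, reliable, efficient. AAAI 2025. arXiv:2412.10185.
\bibitem{Odo} A.\,R.~Odoni. On finding the maximal gain for Markov decision processes. Operations Research 17 (1969), 857--860.
\bibitem{Put} M.\,L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We need one lemma about the samples and one about the true MDP.

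\begin{lemma}\label{lem:stat}
With probability at least $1-\delta$, the following hold at all times for all pairs $q$:
\begin{enumerate}
\item[(a)] $\hTr(q,t)\le\Tr(q,t)$ for all $t$;
\item[(b)] if $q$ is sure, then every state of $\Post(q)$ has been observed as its successor.
\end{enumerate}
\end{lemma}

\begin{proof}
As is customary for bandits~\cite{LS}, draw in advance an infinite list of independent successors for each pair, and let the algorithm read each list in order. Let $F_{q,j}$ be the event that, for some $m\ge1$ and $t\in\Post(q)$, the frequency of $t$ among the first $m$ entries of the list of $q$
\begin{itemize}
\item exceeds $\Tr(q,t)+w(m,\eta(j,m))$, or
\item is zero although $(1-\pmin)^m\le\eta(j,m)$.
\end{itemize}
For fixed $m$ and $t$, each alternative has probability at most $\eta(j,m)$, the first by Hoeffding's inequality. Since $|\Post(q)|\le1/\pmin$,
\[
\pr[F_{q,j}]\le\frac2{\pmin}\sum_{m\ge1}\eta(j,m)=\frac{\delta}{j(j+1)} .
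\]
Let $D_{q,j}$ be the event that $q$ is the $j$-th distinct pair to be sampled. It is determined by the other lists and the algorithm's own random choices, so it is independent of $F_{q,j}$. For fixed $j$, the events $D_{q,j}$ are disjoint. Hence
\[
\pr\Big[\bigcup_{q,j}(D_{q,j}\cap F_{q,j})\Big]\le\sum_{j\ge1}\frac{\delta}{j(j+1)}\sum_q\pr[D_{q,j}]\le\delta .
\]
Unsampled pairs satisfy (a) and (b) trivially. Once the $j$-th pair $q$ has been sampled, we have $K\ge j$, and so $\dtp\le\eta(j,\#(q))$. Any violation of (a) or (b) for $q$ therefore implies $F_{q,j}$. \qed
\end{proof}

\begin{lemma}\label{lem:exit}
Let $T\subseteq\St$, and for $s\in T$ let $\emptyset\ne A(s)\subseteq\Av(s)$, with $\Post(s,a)\subseteq T$ for all $a\in A(s)$. Call the other pairs at states of $T$ exits. For $h\colon T\to\mathbb R$, put $Bh(s)=r(s)+\max_{a\in A(s)}\Tr_{s,a}h$. Then for all reals $l,u$:
\begin{enumerate}
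\item[(i)] if $Bh\ge h+l$ on $T$, then $v\ge l$ on $T$;
\item[(ii)] if $Bh\le h+u$ on $T$, then $\ov\le\max\{u,\max_{q\text{ exit}}\Tr_q\ov\}$ on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\pi$ play, in each $s\in T$, an action attaining the maximum in $Bh(s)$. It never leaves $T$, and $r(s)\ge l+h(s)-\Tr_{s,\pi(s)}h$. Taking expectations along the run and telescoping gives $V^\pi_i(s)\ge il+h(s)-\max_Th$. Divide by $i$ and let $i\to\infty$.

(ii) Take any $c$ larger than the claimed bound. For each exit $q$, we have $\limsup_i\Tr_qV_i/i\le\Tr_q\ov<c$, so $\Tr_qV_i-ic$ is bounded above. Adding a constant to $h$ preserves the hypothesis. We may thus assume that $h\ge0$ and that
\begin{equation}\label{eq:ind}
r(s)+\Tr_{s,a}V_i\le(i+1)c+h(s)
\end{equation}
for all exits $(s,a)$ and all $i\ge0$. We claim that $V_i\le ic+h$ on $T$. This holds for $i=0$. If it holds for $i$, then \eqref{eq:ind} is also true for $a\in A(s)$, because its left side is at most $ic+Bh(s)\le ic+u+h(s)$. Maximizing over $a\in\Av(s)$ gives the claim for $i+1$. Hence $\ov\le c$ on $T$. \qed
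\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Assume that (a) and (b) of Lemma~\ref{lem:stat} hold at all times. The rest of the argument is deterministic. We have the identity
\[
\Tr_qf-E_q(f,c)=\sum_{t\in\Post(q)}\big(\Tr(q,t)-\hTr(q,t)\big)\big(f(t)-c\big).
\]
By (a), it follows that
\begin{equation}\label{eq:sand}
E_q(f,c^-)\le\Tr_qf\le E_q(f,c^+)\qquad\text{whenever } c^-\le f\le c^+\text{ on }\Post(q).
\end{equation}

First, we show that the bounds stored for any $M=(T,A)$ satisfy
\begin{equation}\label{eq:mec}
l(M)\le v(s),\qquad \ov(s)\le\max\Big\{u(M),\max_{q\text{ exit of }M}\Tr_q\ov\Big\}\qquad(s\in T).
\end{equation}
This is clear for the initial bounds $0$ and $1$. When the bounds are set by~\eqref{eq:lu}, condition~\eqref{eq:closed} and (b) show that for $a\in A(s)$, the observed successors of $(s,a)$ are exactly $\Post(s,a)$ and lie in $T$. So Lemma~\ref{lem:exit} applies to $M$, and \eqref{eq:sand} gives $B^-h\le Bh\le B^+h$ for every $h$. Hence $Bh^-\ge h^-+l(M)$ and $Bh^+\le h^++u(M)$, and the lemma yields~\eqref{eq:mec}. As \eqref{eq:mec} does not mention $\hTr$, later samples cannot invalidate it.

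Second, we show that $\lb\le v$ and $\ov\le\ub$ always hold on $\St'$. This is true for the initial values $0$ and $1$. If it is true before an operation, then monotonicity of $E_q(f,c)$ in $f$ and~\eqref{eq:sand} give, for every pair $q$,
\[
E_q(\lb,0)\le E_q(v,0)\le\Tr_qv,\qquad E_q(\ub,1)\ge E_q(\ov,1)\ge\Tr_q\ov .
\]
So $\mathsf{UPDATE}$ preserves it by~\eqref{eq:step} and the first half of~\eqref{eq:mec}, and $\mathsf{DEFLATE}$ preserves it by the second half of~\eqref{eq:mec}.

Since $v\le\ov$, we have $\lb\le v\le\ub$ throughout, on an event of probability at least $1-\delta$. The termination test makes any returned interval shorter than $2\varepsilon$. \qed

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

The example uses an effect familiar from bandit problems: an optimistic learner that once underestimates the best action may never try it again.

\begin{proof}
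Let $\rho=\frac12-2\varepsilon$, with $\varepsilon\in(0,\frac14)$ chosen below. The states $x,y,z$ each have a single self-loop, and have rewards $1,0,\rho$. The state $\init$ has reward $1$ and two actions. Action $a$ leads to $x$ or $y$ with probability $\frac12$ each, and action $b$ leads to $z$. Thus $v(\init)=\frac12$.

The first run to enter an absorbing state finds it to be a sure MEC and ends in $s_?$. Then $\UMV$ sets both of its bounds to its reward, and the samples drawn keep it sure. So every round ends with $\lb=\ub=r$ on the absorbing states seen, and with
\[
\lb(\init)=\max\{L_a,L_b\},\qquad\ub(\init)=\max\{U_a,U_b\},
\]
where $L_a=E_{\init,a}(\lb,0)$ and $U_a=E_{\init,a}(\ub,1)$, and likewise for $b$. These values are reached after two iterations of the inner loop.

Whether or not \textsf{stay} actions are counted, $2\le K\le11$. Hence $w=w(m,\dtp)$ lies between $1/\sqrt m$ and $2/\sqrt m$. Draw the outcomes of $a$ in advance, and let $f_m$ be the frequency of $x$ among the first $m$. After $m\ge1$ samples of $a$,
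\[
L_a=\max\{0,f_m-w\},\qquad U_a=\min\{1,f_m+w\},\qquad U_a-L_a\ge1/\sqrt m .
\]
Before the first sample, $U_a-L_a=1$. Also $L_b\le\rho\le U_b$ always holds, and $U_b-L_b\to0$ as the number of samples of $b$ grows.

The law of the iterated logarithm~\cite{HW} implies that $\liminf_m\sqrt m\,(f_m-\frac12)=-\infty$ almost surely. The quantity $m(f_m-\frac12)$ changes by $\frac12$ per sample. So almost surely there is an $m_0$ with $f_m+2/\sqrt m<\frac12$ for all $m_0\le m\le m_0+n$. The law of $(f_m)$ does not depend on $\varepsilon$. We can therefore fix $N$, and then $\varepsilon<1/(4\sqrt N)$, such that with probability at least $0.99$ there is an $m_0\le N-n$ with
\[
f_m+2/\sqrt m<\rho\qquad\text{for all }m_0\le m\le m_0+n .
\]
Assume this event. A round samples $a$ at most $n$ times. If a round ends with between $m_0$ and $m_0+n$ samples of $a$ in total, then $U_a<\rho\le U_b$, and $a$ is never played again. Hence $a$ is sampled at most $N$ times, and $U_a-L_a>2\varepsilon$ at the end of every round.

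If the algorithm never stopped, it would eventually play only $b$. Then $\ub(\init)=U_b$, and $\ub(\init)-\lb(\init)\le U_b-L_b\to0$, a contradiction. So it stops. At that moment $\lb(\init)\ne L_a$, since otherwise the gap would be at least $U_a-L_a>2\varepsilon$. Thus $\lb(\init)=L_b\le\rho$, and $\ub(\init)<\rho+2\varepsilon=v(\init)$. \qed
\end{proof}

\begin{remark}[Unknown reward scale]\label{rem:scale}
The proof in~\cite{AGKP} takes $r_{\max}$ over all states, as we do. The pseudocode there uses instead the largest reward $R$ seen so far. This is unsound for either choice of $\dtp$. Let $\init$ have reward $\varepsilon$ and one action. With probability $p$ it leads to an absorbing state of reward $4\varepsilon/p$, and otherwise to one of reward $\varepsilon$. The value is at least $4\varepsilon$. With probability $(1-p)^n$, which is close to $1$ for small $p$, the first round ends with $R=\varepsilon$. The scaled test $\ub(\init)-\lb(\init)<2\varepsilon/R$ then succeeds, and the output lies within $[0,\varepsilon]$.

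Our proof also shows how to do without a known $r_{\max}$. Lemma~\ref{lem:stat} does not involve rewards. Suppose that $R>0$ and that the bounds computed by~\eqref{eq:lu} are rescaled whenever $R$ grows. Then the deterministic argument applies, at the end of each round, to the reward function $\min\{r,R\}/R$. So $[R\,\lb(\init),R\,\ub(\init)]$ contains the mean payoff for $\min\{r,R\}$. If all pairs at states of $\St'$ are sure, then by (b) all reachable states have been seen, and the truncation has no effect. Adding this condition to the termination test thus gives the PAC guarantee with no prior bound on the rewards.
\end{remark}

\end{document}
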